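# Prerequisites from Proportions: Generic Identifiability of Minimal Latent Conjunctive and Disjunctive Networks from Unlabeled Class Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cognitive diagnostic models describe students by binary skills that may be prerequisites of one another. Existing identifiability results locate these skills through restrictions on the items, usually a Q-matrix. We show that a latent conjunctive Bayesian network can instead be identified from the sizes of its latent classes. Suppose the responses determine the classes as an unlabeled mixture. Then, for almost all mastery probabilities, the true hierarchy is the only one with the fewest skills that fits the class proportions, up to the names of the skills. We determine exactly how the skill patterns can still be reassigned to classes. This remaining freedom disappears if one expected score increases strictly with mastery. The theorem holds on every learning space, and hence also for disjunctive networks and arbitrary AND/OR prerequisites. For conjunctive networks with an increasing score, we give a polynomial-time algorithm that recovers the number of skills, the hierarchy and all patterns from estimated classes. If the mastery probabilities are drawn independently from bounded densities, inverse-polynomial relative accuracy in the proportions suffices with high probability.

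## 1 Introduction

A diagnostic test is meant to reveal which skills a student has. A cognitive diagnostic model (CDM) represents the skills by $K$ binary latent *attributes*. Its measurement part links the attributes to the responses, as in the DINA model (Junker and Sijtsma, 2001) or the GDINA model (de la Torre, 2011). A Q-matrix lists the attributes that each item uses.

The structural part describes how the attributes are distributed. Under an *attribute hierarchy* (Leighton et al., 2004), some attributes are prerequisites of others. Templin and Bradshaw (2014) give each permissible pattern a free proportion. Lee and Gu (2023) introduced the *latent conjunctive Bayesian network* (LCBN), which needs only $K$ parameters: a student with all prerequisites of attribute $k$ masters it with probability $t_k$.

Can the skills and their prerequisites be discovered from responses alone? Under mild conditions, responses determine a list of latent classes and their proportions. The difficulty is that the classes carry no labels. Existing theory, including that of Lee and Gu (2023), obtains the labels from the measurement part. For example, two classes that differ only in skills an item does not use must behave alike on that item. If every item depends on every skill in an unknown way, no such information is available.

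We prove that the parsimony of an LCBN supplies the labels. For almost every $\mathbf t$, the *unordered list of class proportions* determines the number of attributes and the directed hierarchy, among networks with no more attributes than the true one. It also determines the pattern of each class up to an explicit product of symmetric groups, and a single increasing score removes this ambiguity. The responses may be of any type, provided that the mixture is identifiable.

The result covers all monotone prerequisite rules. These include the latent disjunctive network, whose properties Lee and Gu (2023) left open. For LCBNs with an increasing score we also give a fast reconstruction algorithm and bound the accuracy it needs.

Section 2 sets up the models and discusses earlier work. Section 3 gives the identifiability theorem, Section 4 treats estimation, and Section 5 concludes. Proofs are in the Supplementary Material.

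## 2 Latent Prerequisite Networks

### 2.1 Attribute hierarchies and learning spaces

We identify an attribute pattern with the set $S\subseteq[K]$ of mastered attributes, where $K\ge1$. Write $S+k=S\cup\{k\}$ and $S-k=S\setminus\{k\}$.

A family $\mathcal A$ of subsets of $[K]$ is a *learning space*, or antimatroid (Falmagne and Doignon, 2011), if

- it contains $\varnothing$ and $[K]$ and is closed under unions, and
- every nonempty $S\in\mathcal A$ has some $k\in S$ with $S-k\in\mathcal A$.

From now on, "pattern" means a member of $\mathcal A$, and $n=|\mathcal A|$. Each pattern can be reached from $\varnothing$ by a *path* of patterns that adds one attribute at a time. The *fringe*
$$F(S)=\{k\notin S:\ S+k\in\mathcal A\}$$
consists of the attributes that a student with pattern $S$ is ready to learn. For $\mathbf t\in(0,1)^K$, set
$$p_S(\mathbf t)=\prod_{k\in S}t_k\prod_{k\in F(S)}(1-t_k),\qquad S\in\mathcal A. \tag{1}$$

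**Example 1 (LCBN).** Let $\mathcal E$ be a hierarchy, taken to be transitively closed. Let $\mathcal A(\mathcal E)$ consist of the sets that contain all prerequisites of their members. Then (1) is the LCBN. The family $\mathcal A(\mathcal E)$ determines $\mathcal E$, since $k\to l$ exactly when every pattern containing $l$ contains $k$.

**Example 2 (Disjunctive and AND/OR networks).** On a directed acyclic graph, give each attribute $k$ a monotone Boolean function of its parents that is not identically zero. Let $k$ be mastered with probability $t_k$ when this function equals one, and never otherwise. The attainable patterns form a learning space, and their law is (1). Using OR at every attribute with parents gives the latent disjunctive network.

### 2.2 The measurement part

Let $\mathcal P$ be any family of distributions for the response $\mathbf R$. A *model* is a triple $(\mathcal A,\mathbf t,\mathbf P)$, where $\mathbf P=(P_S)_{S\in\mathcal A}$ and $P_S\in\mathcal P$. The observed law is
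$$\mathbf R\sim\sum_{S\in\mathcal A}p_S(\mathbf t)\,P_S. \tag{2}$$
No Q-matrix or functional form ties $P_S$ to $S$.

### 2.3 Comparison with existing work

Gu and Xu (2023) identify hierarchies under conditions on the Q-matrix. Lee and Gu (2023) transfer such results to LCBNs, without using the $K$-parameter form to identify the graph. Ma et al. (2023) learn a hierarchy from equalities and inequalities among item parameters. Lin and Xu (2026) dispense with pure items in Boolean factor models, which prescribe how items depend on attributes.

Kivva et al. (2021), Lee and Gu (2025) and Zhang et al. (2026) allow flexible responses. They require a subset or triangular condition on the measurement graph, and they recover the latent graph through its conditional independences, up to Markov equivalence. None of these works labels the classes when every item depends arbitrarily on every attribute.

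Formula (1) is not new. For hierarchies it is the conjunctive Bayesian network studied by Beerenwinkel et al. (2007). In general it is the simple learning model of knowledge space theory (Doignon and Falmagne, 1999; Noventa et al., 2021). Painsky et al. (2016) recover *independent* bits from an unlabeled probability vector, which is the case of an empty hierarchy. Cotler et al. (2019) ask an analogous question about spectra in quantum physics.

One step of our proof uses a known invariant, the minimal Horn matrix of a model with a rational maximum likelihood estimator (Huh, 2014; Duarte et al., 2021). It resembles the standard imset of Studený (2005). Duarte et al. (2021, Corollary 16) use it to test whether two given staged trees are equivalent. Our contribution is to find all equivalences among learning spaces, over all bijections of their patterns.

## 3 Identifiability without a Q-Matrix

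Lee and Gu (2023) compare the true model with alternatives that have no more patterns. Since $K$ is unknown here, we bound the number of attributes in the same way.

**Definition 1.** A *competitor* of $(\mathcal A,\mathbf t,\mathbf P)$ is a model $(\bar{\mathcal A},\bar{\mathbf t},\bar{\mathbf P})$ with the same law (2), at most $n$ patterns and $\bar K\le K$ attributes.

Two types of attributes play a special role. Put
$$A_k=\{S\in\mathcal A:k\in S\},\qquad B_k=\{S\in\mathcal A:k\in F(S)\},\qquad E_k=A_k\cup B_k .$$
Thus $E_k$ consists of the patterns that meet the prerequisites of $k$.

**Definition 2.** An attribute $k$ is *terminal* if $S-k\in\mathcal A$ for every pattern $S$. A pair $(k,l)$ is a *link* if $E_l=A_k$ and $S-k\in\mathcal A$ for every pattern $S$ with $l\notin S$.

An attribute $k$ is *movable* if it is terminal or is the first member of a link. Its *move* $\sigma_k$ is the permutation of $\mathcal A$ that exchanges $S$ and $S+k$ for each $S\in B_k$ and fixes all other patterns. Let $\mathcal G(\mathcal A)$ be the group generated by the moves.

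In a hierarchy, the terminal attributes are those without children. A pair $(k,l)$ is a link when $k$ is the only direct prerequisite of $l$ and $l$ is the only direct successor of $k$.

**Proposition 1.** *The links divide $[K]$ into disjoint maximal sequences $k_1,\dots,k_r$, with $r\ge1$, called strands. The group $\mathcal G(\mathcal A)$ is a direct product with one factor per strand. The factor is $\mathrm{Sym}(r+1)$ if $k_r$ is terminal, and $\mathrm{Sym}(r)$ otherwise. For each $\sigma\in\mathcal G(\mathcal A)$ and each $\mathbf t$, there is $\tilde{\mathbf t}$ with $p_{\sigma(S)}(\tilde{\mathbf t})=p_S(\mathbf t)$ for all $S$.*

So the moves can never be detected from proportions. Our main theorem says that generically nothing else goes undetected. It uses the following conditions.

- **A.** The $P_S$ are distinct. Up to the order of its terms, (2) is the only representation of the observed law as a mixture of at most $n$ members of $\mathcal P$.
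- **B.** For a given real function $h$, the scores $\mu_S=\int h\,dP_S$ satisfy $\mu_S<\mu_T$ whenever $S\subsetneq T$.

**Theorem 1.** *For every learning space $\mathcal A$ on $K$ attributes there is a nonzero polynomial $f_{\mathcal A}$ with the following property. Let $(\mathcal A,\mathbf t,\mathbf P)$ satisfy Condition A and $f_{\mathcal A}(\mathbf t)\neq0$.*

*(a) Every competitor has $\bar K=K$. There are a permutation $\pi$ of $[K]$ and an element $\sigma\in\mathcal G(\mathcal A)$ such that*
$$\bar{\mathcal A}=\pi(\mathcal A),\qquad \bar P_{\pi(\sigma(S))}=P_S,\qquad \bar p_{\pi(\sigma(S))}(\bar{\mathbf t})=p_S(\mathbf t)\quad\text{for all }S\in\mathcal A .$$
*Conversely, every pair $(\pi,\sigma)$ arises from a competitor.*

*(b) If the model and the competitor both satisfy Condition B with the same $h$, then $\sigma$ is the identity and $\bar t_{\pi(k)}=t_k$ for all $k$. The two models differ only in the names of the attributes.*

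The exceptional values of $\mathbf t$ form a null set that does not depend on the measurement part. The competitor's parameters need not be generic.

For an LCBN, part (a) identifies the hierarchy with all its directions, without any monotonicity. It also rules out every competitor whose learning space is not conjunctive. Since $\sigma_k$ changes only attribute $k$, the classes that master a non-movable attribute are identified too. For instance, the eight-attribute diamond hierarchy of Lee and Gu (2023) has no links and two terminal attributes. Of the $15!$ ways to label its classes, four remain up to renaming.

**Example 3 (Condition A).** The condition holds for distinct multivariate normal distributions (Yakowitz and Spragins, 1968).

For conditionally independent categorical items, split the items into three blocks. Suppose the $n$ class distributions are linearly independent on each of the first two blocks and pairwise distinct on the third. Then Condition A holds for every $\mathbf t$ by the theorem of Kruskal (1977). With $J\ge2\lceil\log_2n\rceil+1$ binary items, such a split exists for almost all item parameters (Allman et al., 2009).

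Theorem 1 therefore applies to generic GDINA item parameters with an *all-ones Q-matrix*. If the success probabilities are also nondecreasing in $S$, then Condition B holds with $h$ the total score.

The next result shows that the bound on $\bar K$, the exceptional set and the form (1) are all needed.

**Proposition 2.**

*(a) The linear hierarchy on $n-1$ attributes reproduces every mixture with $n$ classes.*

*(b) The hierarchies $\{1\to2,\,1\to3\}$ and $\{1\to3,\,2\to3\}$ give the same list of proportions at some parameter values.*

*(c) If the proportions are unstructured, any two hierarchies with the same number of patterns give the same family of observed laws.*

*In each case, if the classes have distinct scores, the labels can be chosen to satisfy Condition B.*

By (c), without measurement restrictions the unstructured model cannot even distinguish a hierarchy from its reversal.

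## 4 Two-step Estimation Method

### 4.1 First step: estimating the unlabeled classes

The first step fits an unrestricted mixture, for example by the moment method of Anandkumar et al. (2012). It returns a proportion $\hat p_i$ and a score $\hat\mu_i$ for each class. We take this step as given and assume that it finds the correct number $n$ of classes.

### 4.2 Second step: recovering the attributes and the hierarchy

Consider an LCBN that satisfies Condition B. The two highest-scoring classes differ in one terminal attribute $k$, so the ratio of their sizes is $t_k/(1-t_k)$. Every other pair that differs only in $k$ has the same ratio. Merging these pairs leaves an LCBN with one attribute fewer.

**Algorithm 1.** *Input:* $(\hat p_i,\hat\mu_i)_{i\le n}$ and a threshold $\lambda\ge0$.

Make all classes active, with weights $w_i=\hat p_i$. In rounds $s=1,2,\dots$, while at least two classes are active:

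1. Let $a$ and $b$ be the active classes with the highest and second-highest scores. Set $\hat t_s=w_a/(w_a+w_b)$.
2. List the ordered pairs $(i,j)$ of distinct active classes with $|\log(w_j/w_i)-\log(w_a/w_b)|\le\lambda$. If two listed pairs overlap, report failure.
3. For each listed pair, record that the pattern of $j$ is the pattern of $i$ plus attribute $s$. Add $w_j$ to $w_i$ and deactivate $j$. Leave the scores unchanged.

*Output:* give the last active class the pattern $\varnothing$, and obtain the other patterns from the records. Read off the hierarchy as in Example 1.

**Example 4.** Suppose seven classes, in order of increasing score, have sizes
$$80,\ 320,\ 120,\ 108,\ 36,\ 252,\ 84$$
per thousand, and take $\lambda=0$. Round 1 finds $84/252=36/108$ and leaves $80,320,120,144,336$. Round 2 merges only the last two classes and leaves $80,320,120,480$. Round 3 finds $480/120=320/80$, and round 4 merges the remaining pair. The output is $\hat{\mathbf t}=(0.25,0.7,0.8,0.6)$, with attributes 3 and 4 both prerequisites of attributes 1 and 2.

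For patterns $S\subseteq I$, let $p^I_S$ be the total probability of the patterns $T$ with $T\cap I=S$. Define the *margin*
$$\gamma(\mathbf t)=\min\Big|\log\frac{p^I_T}{p^I_S}-\log\frac{t_k}{1-t_k}\Big|. \tag{3}$$
The minimum is over patterns $I$, attributes $k\in I$ with no successor in $I$, and distinct patterns $S,T\subseteq I$ with $T\ne S+k$.

**Theorem 2.** *Consider an LCBN with $K$ attributes and $n$ patterns.*

*(a) Index the estimates by their true patterns. Suppose that $|\log(\hat p_S/p_S)|\le\varepsilon$ for all $S$, that $\hat\mu_S<\hat\mu_T$ whenever $S\subsetneq T$, and that*
$$4\varepsilon\le\lambda<\gamma(\mathbf t)-4\varepsilon .$$
*Then Algorithm 1 uses $O(Kn^2)$ operations and returns $K$, the hierarchy and the pattern of every class, up to renaming the attributes. Moreover, $|\operatorname{logit}\hat t_k-\operatorname{logit}t_k|\le2\varepsilon$ for all $k$.*

*(b) Let $t_1,\dots,t_K$ be independent with densities bounded by $\rho$, and let $0<\delta<1$. With probability at least $1-\delta$,*
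$$\gamma(\mathbf t)\ge\frac{\delta^2}{2\rho^2K^2n^6}.$$

In particular, $\gamma(\mathbf t)>0$ for almost every $\mathbf t$. At such a $\mathbf t$, suppose that Condition B holds and that the first step is root-$N$ consistent in the sample size $N$. Then the procedure with $\lambda=N^{-1/4}$ is consistent.

## 5 Discussion

When the latent classes are identifiable, the $K$-parameter structure of an LCBN generically determines the smallest hierarchy behind them. With an increasing score it also determines the pattern of every class. The way the items depend on the skills then becomes something to estimate afterwards, and a proposed Q-matrix can be checked against it.

The approach has limits. It needs (1) to hold and all $n$ classes to be resolved, and $n$ can be exponential in $K$. Tied mastery probabilities can make the margin zero. The polynomial-time guarantee covers only conjunctive networks with an increasing score, and we have not studied numerical performance. The additive network also suggested by Lee and Gu (2023) is not of the form (1), and we leave it open.

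---

# Supplementary Material

Section S.1 collects basic facts. Section S.2 proves the propositions, and Sections S.3 and S.4 prove the theorems.

## S.1 Basic facts about learning spaces

For $X\subseteq[K]$, let $U(X)$ be the largest pattern disjoint from $X$. It exists because $\mathcal A$ is closed under unions. Put $D(X)=[K]\setminus U(X)$.

Write $k\preceq l$ if every pattern containing $l$ contains $k$. Then $D(\{k\})=\{l:k\preceq l\}$. Let $\Delta=\{F(S):S\in\mathcal A\}$. For a vector $x$ and an index set $C$, write $x(C)=\sum_{i\in C}x_i$.

The following facts are largely standard (compare Edelman and Jamison, 1985). We include proofs for completeness.

**Lemma S.1.** *Let $S$ and $T$ be patterns.*

*(a) If $S\subseteq T$, then $F(S)\subseteq T\cup F(T)$. If $T\not\subseteq S$, then $T$ meets $F(S)$.*

*(b) $U(X)=S$ if and only if $S\cap X=\varnothing$ and $F(S)\subseteq X$. In particular, $S=U(F(S))$.*

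*(c) The sets $A_k$ are distinct, so $\preceq$ is a partial order. The sets $B_k$ are nonempty and distinct.*

*(d) $\Delta$ is closed under subsets and contains all singletons. For $k\ne l$, it contains $\{k,l\}$ if and only if $k$ and $l$ are incomparable.*

*(e) $p=p(\mathbf t)$ is a probability vector, and $t_k=p(A_k)/p(E_k)$.*

*Proof.* (a) For $k\in F(S)$, the set $T+k=T\cup(S+k)$ is a pattern. For the second claim, the first attribute outside $S$ on a path to $T$ lies in $F(S)$.

(b) Necessity follows from the maximality of $U(X)$. Conversely, a pattern disjoint from $X$ misses $F(S)$, so it lies in $S$ by (a).

(c) A path to $[K]$ separates any two of the $A_k$ and visits every $B_k$. If $S\in B_k\cap B_l$ with $k\ne l$, then $S+k\in B_l\setminus B_k$.

(d) Let $H\subseteq F(S)$. Then $S\subseteq U(H)$, so (a) gives $H\subseteq F(U(H))$, and (b) gives the reverse inclusion. Thus $H\in\Delta$. Singletons belong to $\Delta$ by (c).

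If $k,l\in F(S)$, the patterns $S+k$ and $S+l$ show that $k$ and $l$ are incomparable. Conversely, suppose some pattern contains $l$ but not $k$. On a path to it, the pattern just before $l$ is added lies in $U(\{k,l\})$. So $l\in F(U(\{k,l\}))$ by (a). If $k$ and $l$ are incomparable, the same holds for $k$.

(e) Let the random set $X$ contain each $k$ independently with probability $1-t_k$. By (b), $U(X)$ has law $p(\mathbf t)$.

The event $U(X)\in E_k$ equals the event $k\in F(U(X+k))$. The second implies the first by (a). For the converse, take a path to $U(X)+k$ and apply (a) to the pattern just before $k$ is added, which lies in $U(X+k)$.

This event is independent of whether $k\in X$. On it, $k\in U(X)$ holds exactly when $k\notin X$. Hence $p(A_k)=t_k\,p(E_k)$. ∎

## S.2 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For $S\in B_k$,
$$F(S+k)=\begin{cases}F(S)-k&\text{if $k$ is terminal},\\ F(S)-k+l&\text{if $(k,l)$ is a link}.\end{cases} \tag{S.1}$$
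The inclusion $\supseteq$ follows from Lemma S.1(a) and, for a link, from $E_l=A_k$. For $\subseteq$, take $m\in F(S+k)$, with $m\ne l$ in the second case, and delete $k$ from $S+k+m$.

For a link we have $l\notin F(S)$, because $S\notin A_k=E_l$. So (S.1) shows that an attribute starts at most one link, and that a terminal attribute starts none. An attribute ends at most one link, since the $A_k$ are distinct. Links have $A_l\subsetneq A_k$, so they form no cycle. This gives the strands.

By Definition 2, the map $S\mapsto S+k$ sends $B_k$ onto $A_k$ if $k$ is terminal. It sends $B_k$ onto $B_l=A_k\setminus A_l$ if $(k,l)$ is a link.

In the terminal case, (S.1) shows that replacing $t_k$ by $1-t_k$ realizes $\sigma_k$. In the link case, the factor of (1) involving $(t_k,t_l)$ is
$$1-t_k\ \text{ on }B_k,\qquad t_k(1-t_l)\ \text{ on }B_l,\qquad t_kt_l\ \text{ on }A_l,$$
and is one elsewhere. These three numbers range over all positive triples with sum one. So a change of $(t_k,t_l)$ exchanges the first two, which realizes $\sigma_k$ by (S.1). Composing moves proves the last assertion.

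It remains to find the group. For a strand $k_1,\dots,k_r$, the set $E_{k_1}$ is the disjoint union of $B_{k_1},\dots,B_{k_r},A_{k_r}$. Patterns in these sets contain exactly the first $0,1,\dots,r$ attributes of the strand, respectively. Call this number the *level*. Patterns outside $E_{k_1}$ contain none of the strand, and we give them the level "locked". A pattern is determined by its levels in all strands.

The move $\sigma_{k_j}$ exchanges levels $j-1$ and $j$ in its own strand. By (S.1), it preserves the level in every other strand. The available indices are $j<r$, together with $j=r$ if $k_r$ is terminal. All levels $0,\dots,r$ occur, and adjacent transpositions generate the symmetric group. The stated product follows. ∎

**Proof of Proposition 2.** (a) List the proportions in any order as $x_0,\dots,x_{n-1}$, and take $t_k=\sum_{i\ge k}x_i\big/\sum_{i\ge k-1}x_i$.

(b) Take $\mathbf t=(8/9,1/2,1/2)$ for the first hierarchy and $\mathbf t=(2/3,2/3,1/2)$ for the second. Both give $1/9$ to the empty pattern and $2/9$ to each of the other four.

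(c) Transfer the proportions and the class distributions along any bijection.

In each case the classes, listed by increasing score, can be matched to the patterns listed by nondecreasing size. This gives Condition B. ∎

## S.3 Proof of Theorem 1

Number the classes $1,\dots,n$. A *coding* is a bijection $c$ from $[n]$ onto a learning space. Through $c$, we regard $A_k$, $B_k$ and $E_k$ as subsets of $[n]$, and $p(\mathbf t)$ as a vector in $\mathbb R^n$. Let
$$M(c)=\{p(\mathbf t):\mathbf t\in(0,1)^K\}.$$
Renaming attributes does not change $M(c)$. By Proposition 1, neither does replacing $c$ by $\sigma_k\circ c$. Bars denote the objects attached to a second coding $\bar c$.

We first reduce the theorem to the case $M(c)=M(\bar c)$. We then match the fringes of the two codings, and finally their patterns.

### S.3.1 From one generic point to equal models

**Lemma S.2.** *Let $\bar K\le K$. Either $\bar K=K$ and $M(c)=M(\bar c)$, or the set $\{\mathbf t:p(\mathbf t)\in M(\bar c)\}$ lies in the zero set of a nonzero polynomial.*

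*Proof.* For a positive probability vector $x$, put $\tau(x)=(x(A_k)/x(E_k))_{k\le K}$, and define $\bar\tau$ likewise. By Lemma S.1(e), $x\in M(\bar c)$ if and only if $\bar p(\bar\tau(x))=x$.

Substituting $x=p(\mathbf t)$ gives rational equations in $\mathbf t$. If one of them is not an identity, its numerator is the required polynomial.

Otherwise $M(c)\subseteq M(\bar c)$, and $\psi=\bar\tau\circ p$ satisfies $\tau\circ\bar p\circ\psi=\mathrm{id}$. The Jacobian of $\psi$ therefore has rank $K$. Hence $\bar K=K$ and the image of $\psi$ is open. On this open set, $\bar p(\bar{\mathbf t})\in M(c)$. The rational equations expressing this membership are thus identities, and $M(\bar c)\subseteq M(c)$. ∎

### S.3.2 Matching the fringes

For nonempty $C\subseteq[n]$, define
$$u(C)=\#\{k:A_k=C\}+\#\{k:B_k=C\}-\#\{k:E_k=C\}.$$
The next lemma is the uniqueness of the minimal Horn matrix (Duarte et al., 2021), specialized to our setting.

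**Lemma S.3.** *The set $M(c)$ determines $u$.*

*Proof.* Let $x\in(0,\infty)^n$. Maximizing over each $t_k$ separately gives
$$\max_{p\in M(c)}\sum_i x_i\log p_i=\sum_C u(C)\,x(C)\log x(C).$$
The second derivative in the direction $(1,\dots,1)$ is the rational function $\sum_C u(C)|C|^2/x(C)$. The linear forms $x(C)$ are pairwise nonproportional. So the pole along $x(C)=0$ determines $u(C)$. ∎

Call $C$ *positive* or *negative* according to the sign of $u(C)$. The *top class* of a coding is the class with pattern $[K]$. It lies in every $A_k$ and $E_k$, and in no $B_k$. Hence it lies in every negative set, and the positive sets that omit it are exactly $B_1,\dots,B_K$.

**Lemma S.4.** *If $M(c)=M(\bar c)$, then after applying moves to $c$ and renaming its attributes, $B_k=\bar B_k$ for all $k$.*

*Proof.* For a class $i$, let $W(i)$ be the sum of $|C|$ over the positive sets $C$ that omit $i$. By Lemma S.3, both codings have the same function $W$ and the same negative sets.

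*Claim.* If $i$ lies in every negative set, then $W(i)\ge\sum_k|B_k|$. If equality holds, a product of moves takes $c(i)$ to $[K]$.

Let $S=c(i)$. Say that $l$ *follows* $k$ if $E_l=A_k$. In that case $A_l\subsetneq A_k$. Each attribute follows at most one other, and $u(A_k)$ is one minus the number of followers of $k$. The attributes outside $S$ have three properties.

- If $k\notin S$, then $i\notin A_k$, so $u(A_k)\ge0$. Thus $k$ has at most one follower, and that follower is also outside $S$.
- If $l\notin S\cup F(S)$, then $i\notin E_l$, so $u(E_l)\ge0$. This forces $E_l=A_k$ for some $k$, and then $k\notin S$.
- If $l\in F(S)$, then $i\in E_l$, so $l$ follows no attribute outside $S$.

Therefore $[K]\setminus S$ splits into disjoint sequences $k_1,\dots,k_r$ in which each term follows the previous one. The first terms are exactly the members of $F(S)$, and the last terms have no follower.

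The positive sets are the $B_k$, together with the $A_k$ for which $k$ has no follower. Those that omit $i$ are the $B_k$ with $k\notin F(S)$ and the sets $A_{k_r}$. Hence
$$W(i)-\sum_k|B_k|=\sum_{\text{sequences}}\big(|A_{k_r}|-|B_{k_1}|\big).$$
Adding $k_1,\dots,k_r$ in turn gives injections
$$B_{k_1}\to B_{k_2}\to\cdots\to B_{k_r}\to A_{k_r}.$$
Indeed, if $j<r$ and $T\in B_{k_j}$, then $T+k_j$ lies in $A_{k_j}=E_{k_{j+1}}$ and does not contain $k_{j+1}$. This proves the inequality.

If equality holds, all these maps are onto. Then $k_j$ can be deleted from every pattern without $k_{j+1}$, and $k_r$ can be deleted from every pattern. So each $(k_j,k_{j+1})$ is a link and $k_r$ is terminal. Applying $\sigma_{k_1},\dots,\sigma_{k_r}$ in turn adds the whole sequence to $S$. The first terms of the other sequences stay in the fringe by Lemma S.1(a), so we can continue until we reach $[K]$. This proves the claim.

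Apply the claim to $c$ and the top class of $\bar c$. It gives $\sum_k|\bar B_k|\ge\sum_k|B_k|$. Exchanging the codings gives the opposite inequality. So equality holds, and after moves the two codings have the same top class. The families $\{B_k\}$ and $\{\bar B_k\}$ then both consist of the positive sets that omit this class. Renaming finishes the proof. ∎

### S.3.3 Matching the patterns

**Lemma S.5.** *If $M(c)=M(\bar c)$ and $B_k=\bar B_k$ for all $k$, then $\bar c$ is obtained from $c$ by moves and renamings.*

*Proof.* Each class has the same fringe under both codings, so $\Delta=\bar\Delta$. By Lemma S.1(b), we may index the classes by their fringes $F\in\Delta$. Class $F$ has pattern $U(F)$ under $c$ and $\bar U(F)$ under $\bar c$. Write $x_F$ for its probability, so that $x_\varnothing$ belongs to the top class.

*Step 1: an integer invariant.* For $F\in\Delta$ and $m\in[K]$, put
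$$d(F,m)=\mathbf 1\{m\in D(F)\}-\#\{k\in F:k\preceq m\}.$$
We show that
$$d(F,m)=\bar d(F,m). \tag{S.2}$$
Formula (1) gives
$$\frac{x_F}{x_\varnothing}=\frac{\prod_{k\in F}(1-t_k)}{\prod_{j\in D(F)}t_j},\qquad\text{so}\qquad \frac{x_F/x_\varnothing}{\prod_{k\in F}(x_{\{k\}}/x_\varnothing)}=\prod_j t_j^{-d(F,j)}. \tag{S.3}$$
Take $t_m=1-\epsilon$ and $t_j=1-\epsilon^2$ for $j\ne m$. Let $\bar{\mathbf t}$ give the same probabilities under $\bar c$.

As $\epsilon\to0$, we have $\prod_j\bar t_j=x_\varnothing\to1$, so every $\bar t_j\to1$. The first identity in (S.3), with $F=\{j\}$, then gives $(1-\bar t_j)/(1-t_j)\to1$. Take logarithms in the second identity and divide by $\epsilon$. The limit is $d(F,m)$ under $c$ and $\bar d(F,m)$ under $\bar c$. This proves (S.2).

If the orders $\preceq$ and $\bar\preceq$ agree, then (S.2) gives $D(F)=\bar D(F)$ for all $F\in\Delta$, so $c=\bar c$.

In general, the two orders have the same comparable pairs by Lemma S.1(d). Call a comparable pair *reversed* if the orders orient it differently. We use induction on the number of reversed pairs.

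*Step 2: a third attribute that is comparable to one member of a reversed pair is comparable to the other.* Let $k\prec l$ and $l\mathrel{\bar\prec}k$. Suppose that $m$ is comparable to $l$ but not to $k$. Then $m\prec l$ and $\{k,m\}\in\Delta$, so
$$d(\{k,m\},l)=1-2=-1.$$
Neither $k\mathrel{\bar\preceq}l$ nor $m\mathrel{\bar\preceq}l$ holds, since the latter would give $m\mathrel{\bar\prec}k$. So $\bar d(\{k,m\},l)\ge0$, contrary to (S.2). Exchanging the codings gives the other case.

Now suppose a reversed pair exists. Join its members by a maximal $\prec$-chain. Some consecutive pair $k\prec l$ in this chain is reversed, and we fix such a pair. Nothing lies strictly between $k$ and $l$. So Step 2 gives, for $m\notin\{k,l\}$,
$$m\prec k\iff m\prec l,\qquad k\prec m\iff l\prec m. \tag{S.4}$$
The next two steps show that $(k,l)$ is a link for $c$.

*Step 3: $E_l=A_k$.* Since $k\prec l$, we have $E_l\subseteq A_k$. Suppose a pattern $S$ with fringe $F$ lies in $A_k\setminus E_l$. Then $k\in S$ and $l\notin S\cup F$.

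No $j\in F$ satisfies $j\prec k$, because $k\in S$ and $j\notin S$. No $j\in F$ satisfies $l\prec j$, because $S+j$ is a pattern without $l$. By (S.4), every member of $F$ is incomparable with both $k$ and $l$, and this holds in both orders.

For $m\in\{k,l\}$, equation (S.2) therefore reads $\mathbf 1\{m\in D(F)\}=\mathbf 1\{m\in\bar D(F)\}$. So $\bar U(F)$ contains $k$ but not $l$. This contradicts $l\mathrel{\bar\prec}k$.

*Step 4: $k$ can be deleted from any pattern without $l$.* Let $S\in B_k$, and write $F(S)=H+k$ with $k\notin H$. By Step 3 and Lemma S.1(a), we have $l\notin H$ and $H+l\subseteq F(S+k)$. In particular, $H+l\in\Delta$. We show that
$$F(S+k)=H+l. \tag{S.5}$$

Suppose $m\in F(S+k)\setminus(H+l)$. Since $m$ and $l$ lie in one fringe, they are incomparable. By Step 2, so are $m$ and $k$. The counting terms in (S.2) are therefore the same for $H+k$ and $H+l$, and subtraction gives
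$$\mathbf 1\{m\in D(H+k)\}-\mathbf 1\{m\in D(H+l)\}=\mathbf 1\{m\in\bar D(H+k)\}-\mathbf 1\{m\in\bar D(H+l)\}.$$
The left side equals one. Indeed, $m\notin S=U(H+k)$, while the pattern $S+k+m$ is disjoint from $H+l$.

The right side is at most zero. Indeed, $l\mathrel{\bar\prec}k$, so any pattern of $\bar{\mathcal A}$ that avoids $H+l$ also avoids $H+k$. Thus $\bar D(H+k)\subseteq\bar D(H+l)$. This contradiction proves (S.5).

Now let $T$ be a pattern containing $k$ but not $l$. A path to $T$ passes through $S,\ S+k,\ S+k+m_1,\ \dots$ for some $S\in B_k$. By (S.5), $m_1\in F(S)$, so $S+m_1\in B_k$. Repeating this along the path shows that $T-k$ is a pattern. Hence $(k,l)$ is a link.

*Step 5: the induction.* Replace $c$ by $\sigma_k\circ c$. By (S.5), this exchanges the sets of classes $B_k$ and $B_l$ and preserves every other $B_m$. Then exchange the names $k$ and $l$.

The new coding has the same set $M(c)$ and again satisfies $B_m=\bar B_m$ for all $m$. By (S.4), its order differs from $\preceq$ only in the orientation of $\{k,l\}$. The number of reversed pairs has fallen by one, which completes the induction. ∎

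### S.3.4 Completion of the proof

Fix a coding $c$ onto $\mathcal A$. There are finitely many codings $\bar c$ of $[n]$ with $\bar K\le K$. Let $f_{\mathcal A}$ be the product of the polynomials that Lemma S.2 provides for them.

(a) By Condition A, a competitor has the same $n$ class distributions, with the same proportions. It thus defines a coding $\bar c$ with $p(\mathbf t)\in M(\bar c)$. Since $f_{\mathcal A}(\mathbf t)\ne0$, Lemma S.2 gives $\bar K=K$ and $M(\bar c)=M(c)$.

By Lemmas S.4 and S.5, $\bar c$ is obtained from $c$ by moves and renamings. Renaming carries moves to moves, so $\bar c=\pi\circ\sigma\circ c$ with $\sigma\in\mathcal G(\mathcal A)$. The converse is the last assertion of Proposition 1.

(b) Suppose $\sigma$ is not the identity. Then it permutes the levels of some strand $k_1,\dots,k_r$ nontrivially. So it inverts two adjacent levels $j-1$ and $j$, with $k_j$ movable.

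Take $S\in B_{k_j}$. By (S.1), the patterns $S$ and $S+k_j$ have the same level in every other strand. Hence $\sigma(S+k_j)\subsetneq\sigma(S)$. Condition B for the competitor gives $\mu_{S+k_j}<\mu_S$, which contradicts Condition B for the model. So $\sigma$ is the identity, and Lemma S.1(e) gives $\bar t_{\pi(k)}=t_k$. ∎

## S.4 Proof of Theorem 2

A pattern $I$ contains all prerequisites of its members. The marginal law on $I$ is therefore the LCBN on $I$:
$$p^I_S=\prod_{m\in S}t_m\prod_{m\in F(S)\cap I}(1-t_m). \tag{S.6}$$

(a) We show by induction that each round starts in the following state. For some pattern $I$, the active classes are the patterns $S\subseteq I$, and $w_S=\sum_{T:\,T\cap I=S}\hat p_T$. This holds at the start with $I=[K]$. It implies that $|\log(w_S/p^I_S)|\le\varepsilon$.

The highest active score belongs to $I$. The second highest belongs to a maximal proper subpattern of $I$. That subpattern is $I-k$, for some $k$ with no successor in $I$.

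By (S.6), every active pair $(S,S+k)$ with $k\notin S$ has true ratio $t_k/(1-t_k)$. This includes $(I-k,I)$, which gives the bound on $\hat t_k$. The statistic in step 2 of the algorithm is at most $4\varepsilon\le\lambda$ for these pairs. For every other pair it is at least $\gamma(\mathbf t)-4\varepsilon>\lambda$.

So the algorithm lists exactly the pairs $(S,S+k)$. They are disjoint, and they cover all active patterns that contain $k$. The records are therefore correct, and the merge produces the required state for $I-k$.

After $K$ rounds only $\varnothing$ is active. Each round costs $O(n^2)$ operations. Reading off the hierarchy costs $O(K^2n)$, and $K<n$.

(b) The minimum in (3) has at most $Kn^3$ terms. By (S.6), each is the absolute value of
$$\sum_m\big[a_m\log t_m+b_m\log(1-t_m)\big]$$
with integer coefficients, where $a=\mathbf 1_T-\mathbf 1_S-\mathbf 1_{\{k\}}$. Since $T\ne S+k$, some $a_m$ is nonzero.

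Condition on all coordinates except $t_m$, and put $g(x)=a_m\log x+b_m\log(1-x)$. For real $z$ and $0<\eta\le1/2$, we bound the length of $\{x\in(0,1):|g(x)-z|\le\eta\}$.

- If $a_mb_m\le0$, then $|g'|\ge1$. The length is at most $2\eta\le\sqrt{2\eta}$.
- If $a_mb_m>0$, then $|g''|\ge x^{-2}+(1-x)^{-2}\ge8$, and $g$ has one critical point. On either side of that point, $g$ varies by at least $4L^2$ over any interval of length $L$. The total length is at most $2\sqrt{\eta/2}=\sqrt{2\eta}$.

A union bound gives $\mathbb P(\gamma(\mathbf t)\le\eta)\le\rho Kn^3\sqrt{2\eta}$. Take $\eta=\delta^2/(2\rho^2K^2n^6)$, which is at most $1/2$ because $\rho\ge1$. ∎
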